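# A Short Proof of the $F$-Approximation for the Entropic Variance Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2026) extends the $F$-test of least squares to regular parametric models by replacing the residual variance with the Entropic Variance. The supporting theory consists of three distribution theorems, which rest on Wilks' theorem and on quoted higher-order expansions of the deviance. We prove the three together, without quoting those results. The idea is to move along a straight line from a tilted population cross-entropy to the empirical one, and to apply Taylor's theorem to the minimum value as a function of one real variable. This yields the central and non-central $F$-approximations, their first-order accuracy, and the second-order error formula under the null hypothesis. Under local alternatives, we prove that the second-order formula holds exactly when the two moment expansions used by Li hold. A Gaussian example shows that this qualification cannot be removed.

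**List of Abbreviations: EV** (Entropic Variance); **EV-SNR** (Entropic Variance Signal-to-Noise Ratio); **MGF** (Moment Generating Function); **MLE** (Maximum Likelihood Estimator).

## 1 Introduction

A likelihood-ratio test indicates whether added parameters matter, but not how much. A natural measure of the amount is $1-\exp(-2\Delta h^*)$, where $\Delta h^*$ is the drop in cross-entropy per observation (Kent, 1983; Cox & Snell, 1989). Li (2026) reads this quantity as a proportional reduction in EV and bases tests and confidence intervals on the approximation

$$F_{\mathrm V}=\frac{n-p_1}{k}\left(e^{D/n}-1\right)\ \dot\sim\ F_{k,n-p_1}(\lambda),\qquad \lambda=n\left(e^{2\Delta h^*}-1\right). \tag{1}$$

Here $D$ is the deviance between nested models of dimensions $p_0$ and $p_1=p_0+k$. This is the main result of that paper. It appears there in absolute, central and non-central versions (Theorems S5, S6 and S9), each with an expansion of the error in the MGF.

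Li's proof, the only one we know, has two layers. The upper layer expands MGFs in the absolute and non-central cases. It treats the central case by two applications of the absolute case, an asymptotic independence argument, and a quotient of Beta moments.

The lower layer is quoted. It consists of the limit law of $D$ (Wilks, 1938; Wald, 1943) and expansions of its moments (Bartlett, 1937; Lawley, 1956; Hayakawa, 1977). The difficulty lies here: given the limit law, for instance, (1) follows from Slutsky's lemma. The usual derivations expand the MLEs and substitute them into the likelihood. See Anastasiou & Reinert (2018) for the first order with explicit remainders, and McCullagh & Cox (1986) for the next. Bickel & Ghosh (1990) give an alternative route through posterior expansions.

This paper replaces both layers by one argument. The deviance is a difference of two minimum values, so we expand those values directly. Their Taylor terms of degrees zero and one cancel, and the term of degree two is a squared projection. For the higher terms, only the degree is needed. The same expansion, applied to the population cross-entropy, identifies $\lambda$. No series inversion for the MLEs, Edgeworth expansion, contiguity argument or independence of deviances is required, and discrete responses need no separate treatment. Beyond calculus and elementary probability, we use only the central limit theorem and Sobolev's inequality.

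The ingredients have precedents. Differentiating an optimal value to obtain its asymptotics is the method of Shapiro (1985, 1991). Spokoiny (2025) develops expansions of perturbed minima with likelihood applications, and Giordano et al. (2019) differentiate estimators repeatedly along a path of objectives. Parity is the known reason that half-integer powers vanish in Bartlett expansions (Barndorff-Nielsen & Hall, 1988). Sobolev's inequality is a standard tool for likelihood fields (e.g., Yoshida, 2011). The final subtraction of MGFs is Li's, with the remainders justified.

Sec. 2 states the theorem and Sec. 3 proves it. Sec. 4 shows that the non-central second-order formula is false without a further condition. Sec. 5 concludes.

## 2 The Distribution of the EV-SNR

### 2.1 Notations and Definitions

Let $Y_1,\dots,Y_n$ be independent with densities $f(y\mid \mathbf x_i,\theta_1^*)$. The full model $\mathcal M_1$ has parameter set $\Theta\subset\mathbb R^{p_1}$. The restricted model $\mathcal M_0$ has parameter set $\Theta\cap L$, where $L$ is an affine subspace of dimension $p_0=p_1-k$, with $k\ge1$. The dimensions are fixed. The covariates and the true parameter $\theta_1^*$ may vary with $n$.

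- **Cross-entropies.** Put $\ell_i(\theta)=-\log f(Y_i\mid\mathbf x_i,\theta)$, $\hat h=n^{-1}\sum_i\ell_i$ and $h^*=\mathbb E\hat h$.
- **Population signal.** Let $\theta_0^*$ minimize $h^*$ over $\Theta\cap L$. Put $\Delta h^*=h^*(\theta_0^*)-h^*(\theta_1^*)$, $\phi_{\mathrm V}^2=e^{2\Delta h^*}-1$ and $\lambda=n\phi_{\mathrm V}^2$.
- **Empirical signal.** The empirical EV is $\hat v_j=\exp(2\inf_{\mathcal M_j}\hat h)$. The deviance and the EV-SNR are
$$D=n\log\frac{\hat v_0}{\hat v_1},\qquad S=\frac{\hat v_0-\hat v_1}{\hat v_1}=e^{D/n}-1.$$
- **Reference ratio.** Put $X=U/V$, with independent $U\sim\chi_k^2(\lambda)$ and $V\sim\chi^2_{n-p_1}$. Recall that
$$\mathbb EU=k+\lambda,\qquad \mathbb EU^2=(k+\lambda)^2+2(k+2\lambda).$$

We write $M_S(t)=\mathbb Ee^{tS}$ and $M_X(t)=\mathbb Ee^{tX}$ for fixed $t$ with $\operatorname{Re}t\le0$. The restriction is necessary: $X$ has only finitely many moments, so $M_X(t)=\infty$ for $t>0$.

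### 2.2 Regularity Conditions

Li does not spell out the meaning of "regular". We use the following conditions, for all large $n$ and uniformly in $n$ and $i$. They refer to a closed ball $B$ of fixed radius, centered at $\theta_0^*$ and lying in the interior of $\Theta$.

- **(R1) Smoothness.** Each $\ell_i$ is $C^7$ near $B$. For $|\alpha|\le7$, every moment of $\sup_B|\partial^\alpha\ell_i|$ is bounded.
- **(R2) Information.** The point $\theta_1^*$ is interior to $B$, and $\nabla^2h^*\succeq\kappa I$ on $B$ for a constant $\kappa>0$. The information identity $n\operatorname{Cov}\nabla\hat h(\theta_1^*)=\nabla^2h^*(\theta_1^*)$ holds.
- **(R3) Localization.** Both infima defining $D$ are attained in $B$, outside an event of probability $O(n^{-r})$ for every $r$. Each moment of $D$ grows at most polynomially in $n$.

If $\Theta$ and $\hat h$ are convex, the first half of (R3) is automatic, because the local minimizers constructed below are then global. For discrete responses the second half is automatic, because $0\le D\le2n\hat h(\theta_0^*)$. In particular, the conditions cover logistic regression with bounded covariates and coefficients and uniformly positive definite $n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. Sec. 3.4 shows that (1) itself needs much less.

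### 2.3 The Central and Non-Central Distributions

**Theorem 1 (EV-SNR Distribution).** *Assume (R1)–(R3) and $\phi_{\mathrm V}^2=O(n^{-1})$.*

**(a) Three representations.** *In each of the following approximations, the difference between the two distribution functions tends to zero uniformly:*

$$S\ \dot\sim\ \frac{\chi_k^2(\lambda)}{\chi^2_{n-p_1}},\qquad \frac{\hat v_1}{\hat v_0}\ \dot\sim\ \mathrm{Beta}\left(\frac{n-p_1}2,\frac k2,\lambda\right),\qquad F_{\mathrm V}\ \dot\sim\ F_{k,n-p_1}(\lambda).$$

*The non-central Beta law here is that of $V/(U+V)$.*

**(b) MGF discrepancy.** *The approximation is first-order accurate: $M_S(t)-M_X(t)=O(n^{-3/2})$. Moreover, for any real sequence $c$, the expansion*

$$M_S(t)-M_X(t)=\frac t{n^2}\left[c+k\left(\frac k2-p_1-1\right)-\lambda p_0+\frac{\lambda^2}2\right]+O(n^{-3}) \tag{2}$$

*holds for every $t$ with $\operatorname{Re}t\le 0$ if and only if*

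$$\mathbb ED=\mathbb EU+\frac cn+O(n^{-2})\qquad\text{and}\qquad \mathbb ED^2=\mathbb EU^2+O(n^{-1}). \tag{3}$$

**(c) Null hypothesis.** *If $\lambda=0$, then (3), and hence (2), holds with a bounded Bartlett coefficient $c$. This coefficient depends only on the averaged cumulants, of order at most three, of the derivatives of the $\ell_i$. It is constant for independent sampling from a fixed law.*

The case $\lambda=0$ is Li's Theorem S6. Taking also $L=\{\theta_1^*\}$, so that $p_0=0$, gives Theorem S5. Parts (a) and (b) give Theorem S9, with one correction. Li quotes (3), as Eqs. (S97)–(S98), as a general fact about local alternatives. It is in fact a condition on the model.

## 3 Proof via Interpolation of Cross-Entropies

### 3.1 Normalization

Since $\nabla h^*(\theta_1^*)=0$, condition (R2) gives

$$\kappa|\theta_1^*-\theta_0^*|^2\le2\Delta h^*\le\lambda/n.$$

Choose affine coordinates in which $\theta_0^*=0$, $\nabla^2h^*(0)=I$ and $L=\mathbb R^{p_0}\times\{0\}$. The linear part of this change and its inverse are bounded in $n$. Thus (R1)–(R3) persist with new constants, and $B$ becomes an ellipsoid lying between two fixed balls.

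Let $\Pi$ be the projection onto the last $k$ coordinates, and put

$$b=\nabla h^*(0),\qquad q(\theta)=h^*(\theta)-b^\top\theta.$$

Both $\theta_1^*$ and $b$ are $O(n^{-1/2})$, and both vanish if $\lambda=0$. The purpose of the tilt is that $q$ has the same minimizer, the origin, on $B$ and on $B\cap L$.

### 3.2 Expansion of the Minimum Value

For $g\in C^7(B)$, write $\|g\|=\max_{1\le|\alpha|\le6}\sup_B|\partial^\alpha g|$.

**Lemma 2 (Difference of Minima).** *There is an $\varepsilon>0$ such that, uniformly in $n$ and in $\|g\|\le\varepsilon$,*

$$2\Big[\min_{B\cap L}(q+g)-\min_B(q+g)\Big]=|\Pi\nabla g(0)|^2+P_3(g)+P_4(g)+P_5(g)+O(\|g\|^6). \tag{4}$$

*Each $P_j$ is a homogeneous polynomial of degree $j$ in the derivatives of $g$ at $0$ of orders $1,\dots,j-1$. Its coefficients are bounded and depend only on the derivatives of $q$ at $0$.*

*Proof.* Work in either $\mathbb R^{p_1}$ or $L$, taking gradients within that space. Put $q_s=q+sg$ for $0\le s\le1$. For small $\varepsilon$, the function $q_s$ has Hessian at least $\kappa I/2$ on $B$ and exceeds $q_s(0)$ on the boundary. It therefore has a unique minimizer $\theta(s)$, which is interior.

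Put $m(s)=q_s(\theta(s))$ and $H=\nabla^2q_s(\theta(s))$. The implicit function theorem, applied to $\nabla q_s(\theta(s))=0$, gives

$$\theta'=-H^{-1}\nabla g,\qquad m'=g,\qquad m''=-\nabla g^\top H^{-1}\nabla g, \tag{5}$$

with all functions evaluated at $\theta(s)$. Further derivatives along the path follow from

$$(\partial^\alpha g)'=(\nabla\partial^\alpha g)^\top\theta',\qquad (\partial^\alpha q_s)'=\partial^\alpha g+(\nabla\partial^\alpha q_s)^\top\theta',\qquad (H^{-1})'=-H^{-1}H'H^{-1}.$$

Each rule adds exactly one factor that is a derivative of $g$. Hence, for $2\le j\le6$, the derivative $m^{(j)}(s)$ is homogeneous of degree $j$ in the derivatives of $g$ of orders $1,\dots,j-1$. Its coefficients are polynomials in $H^{-1}$ and the derivatives of $q_s$ of orders $2,\dots,j$, all of which are bounded. In particular, $m^{(6)}(s)=O(\|g\|^6)$.

At $s=0$ we have $q_s=q$, $\theta(0)=0$ and $H=I$. Taylor's theorem gives

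$$m(1)=q(0)+g(0)-\tfrac12|\nabla g(0)|^2+\sum_{j=3}^5\frac{m^{(j)}(0)}{j!}+O(\|g\|^6).$$

Subtracting the version for $\mathbb R^{p_1}$ from the version for $L$ proves (4). ∎

### 3.3 Proof of Theorem 1

**Step 1: Moments of Normalized Sums**

Consider a product of $j$ sums of the form $n^{-1/2}\sum_iT_i$, where each $T_i$ is a centered function of $Y_i$ with bounded moments. After expanding the product, any term in which some index occurs only once has mean zero. This leaves $O(n^{\lfloor j/2\rfloor})$ terms, so

$$\text{the product has mean } O(1)\text{ for even } j,\quad\text{and}\quad O(n^{-1/2})\text{ for odd } j. \tag{6}$$

For $j=4$, the mean is the Gaussian value, a sum of three products of covariances, up to an error $O(n^{-1})$ from the terms with four equal indices.

Put

$$\xi=\sqrt n(\hat h-q)=\sqrt n(\hat h-h^*)+\sqrt n\,b^\top\theta.$$

At each point of $B$, each derivative of $\xi$ of order at most seven is such a sum plus a bounded constant. For $u\in C^1(B)$ and $r>p_1$, Sobolev's inequality (Evans, 2010, Sec. 5.6) states that

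$$\sup_B|u|^r\le C_r\int_B\left(|u|^r+|\nabla u|^r\right).$$

Take $u=\partial^\alpha\xi$ and $r$ even, and apply (6) under the integral. It follows that every moment of $\|\xi\|$ is bounded.

**Step 2: Expansion of the Deviance and the Non-Centrality**

Put $Z=\nabla\xi(0)=\sqrt n\,\nabla\hat h(0)$. Lemma 2 with $g=\xi/\sqrt n$ gives

$$D=|\Pi Z|^2+\frac{P_3(\xi)}{n^{1/2}}+\frac{P_4(\xi)}{n}+\frac{P_5(\xi)}{n^{3/2}}+R,\qquad (\mathbb E|R|^r)^{1/r}=O(n^{-2})\ \text{ for all } r\ge1. \tag{7}$$

Indeed, $|R|\le Cn^{-2}\|\xi\|^6$ when $\|\xi\|\le\varepsilon\sqrt n$ and both infima are attained in $B$. By Markov's inequality and (R3), the complementary event has probability smaller than any power of $n^{-1}$. The moments of $R$ grow at most polynomially, so this event is negligible by the Cauchy–Schwarz inequality.

Next, $\mathbb EZ=\sqrt n\,b$ is bounded. Lemma 2 with $g(\theta)=b^\top\theta$, for which $q+g=h^*$, gives

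$$\lambda=2n\Delta h^*+O(n^{-1})=|\Pi\,\mathbb EZ|^2+O(n^{-1/2}). \tag{8}$$

Finally, $n\operatorname{Cov}\nabla\hat h(\theta)$ and $\nabla^2h^*(\theta)$ are Lipschitz in $\theta$ by (R1), and they agree at $\theta_1^*$. Therefore

$$\operatorname{Cov}Z=I+O(|\theta_1^*|). \tag{9}$$

**Step 3: The Limit Law**

Every subsequence has a further subsequence along which $\mathbb EZ$ converges, say to $\mu$. Along it, Lyapunov's central limit theorem gives $Z\Rightarrow N(\mu,I)$. By (7) and (8), both $nS=D+O_p(n^{-1})$ and $nX=U/(V/n)$ then converge in law to $\chi_k^2(|\Pi\mu|^2)$.

This limit is continuous, so both distribution functions converge uniformly. This proves the first representation in (a). The other two are monotone transformations of it.

**Step 4: Moments of the Deviance**

By Step 1 and (9), the central moments of $Z$ of order at most four equal those of $N(0,I)$ up to $O(n^{-1/2})$. Thus (7) and (8) give

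$$\mathbb ED=\mathbb EU+O(n^{-1/2}),\qquad \mathbb ED^2=\mathbb EU^2+O(n^{-1/2}),\qquad \mathbb ED^3=O(1). \tag{10}$$

If $\lambda=0$, then $\xi$ is centered and $\operatorname{Cov}Z=I$ exactly. The polynomials $P_3(\xi)$, $P_5(\xi)$ and $|\Pi Z|^2P_3(\xi)$ are homogeneous of odd degree, so their means are $O(n^{-1/2})$ by (6). Taking expectations in (7) and in its square yields

$$\mathbb ED=k+\frac{\sqrt n\,\mathbb EP_3(\xi)+\mathbb EP_4(\xi)}{n}+O(n^{-2}),$$

$$\mathbb ED^2=\mathbb E|\Pi Z|^4+O(n^{-1})=k(k+2)+O(n^{-1}).$$

Let $c$ be $\sqrt n\,\mathbb EP_3(\xi)$ plus the Gaussian value of $\mathbb EP_4(\xi)$. The first term is linear in averaged third cumulants, and the second is quadratic in averaged covariances. Their coefficients depend only on derivatives of $h^*$ at $0$. This establishes (3) with $c$ as described in (c).

**Step 5: The MGF Discrepancy**

A bounded function on $[0,\infty)$ that is smooth near $0$ differs from its quadratic Taylor polynomial by at most $Cx^3$ on the whole half-line. Apply this to $\exp\{t(e^x-1)\}$ at $x=D/n$, and to $e^{tx}$ at $x=X$. Using $\mathbb EV^{-j}=\prod_{a=1}^j(n-p_1-2a)^{-1}$ for $j\le3$, we obtain

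$$M_S(t)=1+\frac tn\mathbb ED+\frac{t+t^2}{2n^2}\mathbb ED^2+O(n^{-3}),$$

$$M_X(t)=1+\frac tn\left(1+\frac{p_1+2}n\right)\mathbb EU+\frac{t^2}{2n^2}\mathbb EU^2+O(n^{-3}).$$

Subtraction gives

$$M_S(t)-M_X(t)=\frac tn(\mathbb ED-\mathbb EU)+\frac{t+t^2}{2n^2}(\mathbb ED^2-\mathbb EU^2)+\frac{tA}{n^2}+O(n^{-3}), \tag{11}$$

where

$$A=\tfrac12\mathbb EU^2-(p_1+2)\mathbb EU=k\left(\frac k2-p_1-1\right)-\lambda p_0+\frac{\lambda^2}2.$$

By (10), the right side of (11) is $O(n^{-3/2})$. Under (3), it reduces to (2). Conversely, comparing (2) with (11) at $t=-1$ gives the first half of (3), and then $t=-2$ gives the second. This proves (b) and completes (c). ∎

### 3.4 Remarks on the Hypotheses and the Accuracy

**Part (a) needs only two derivatives.** Keep $\lambda=O(1)$ and the coordinates of Sec. 3.1. In place of (R1)–(R3), assume the usual first-order conditions:

- $Z-\mathbb EZ\Rightarrow N(0,I)$, with $\mathbb EZ=\sqrt n\,b$.
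- A ball about $0$ of radius $r_n\gg n^{-1/2}$ contains $\theta_1^*$ in its interior, and contains both MLEs with probability tending to one.
- On this ball, $\nabla^2h^*$ and $\nabla^2\hat h$ are continuous and are uniformly $I+o(1)$ and $I+o_p(1)$, respectively.

As before, $b=O(n^{-1/2})$. For $g=\hat h-q$, strong convexity gives $\theta(s)=O_p(n^{-1/2})$, and hence $\nabla g(\theta(s))=\nabla g(0)+o_p(n^{-1/2})$, uniformly in $s$. Integrating $m''$ in (5) twice gives $D=|\Pi Z|^2+o_p(1)$. The same argument with $g(\theta)=b^\top\theta$ gives $\lambda=|\Pi\,\mathbb EZ|^2+o(1)$. Step 3 now applies unchanged.

**Other notions of regularity.** Identity (11) uses only $\lambda=O(1)$ and $\mathbb ED^3=O(1)$. The equivalence of (2) and (3) therefore holds under any conditions that ensure these two bounds.

**Positive arguments.** If $S$ and $X$ are replaced by $\min(S,1)$ and $\min(X,1)$, the functions in Step 5 are bounded for every $t$. The same expansions then hold for $t>0$.

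**The rates concern MGFs.** They do not carry over to distribution functions. When testing a true Bernoulli probability of $1/2$ with $n$ even, $\mathbb P(S=0)=\binom n{n/2}2^{-n}$ is of order $n^{-1/2}$, whereas $X$ has no atom.

## 4 An Application to the Gaussian Variance Test

Terms of order $n^{-1/2}$ are known to occur in the non-null distribution of the deviance (Hayakawa, 1975; Lemonte & Ferrari, 2011). The next example shows that they survive when the non-centrality is taken to be $n\phi_{\mathrm V}^2$.

**Proposition 3 (Failure of the Unconditional Second-Order Formula).** *Let $\mathcal M_1$ be the $N(\mu,\sigma^2)$ family and let $\mathcal M_0$ impose $\sigma^2=1$. Suppose the data are $N(0,1+\delta)$ with $\delta=n^{-1/2}$. Then*

$$M_S(t)-M_X(t)=-t\,n^{-3/2}+O(n^{-2}),$$

*and no sequence $c$, bounded or not, makes (2) valid for all $t\le0$.*

*Proof.* Conditions (R1)–(R3) hold on a small ball about $(0,1)$, both for these data and under the null. We have $2\Delta h^*=\delta-\log(1+\delta)$, so $\lambda=\frac12-\frac\delta3+O(n^{-1})$.

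Put $W=\sum_i(Y_i-\bar Y)^2/(1+\delta)\sim\chi^2_{n-1}$. Substituting $\hat\sigma^2=(1+\delta)W/n$ into $D=n(\hat\sigma^2-1-\log\hat\sigma^2)$ gives

$$D=D_0+2n\Delta h^*+\delta(W-n),\qquad D_0=W-n-n\log(W/n).$$

The variable $D_0$ has the null law of the deviance. By Theorem 1(c), its mean is $1+O(n^{-1})$ and its variance is $2+O(n^{-1})$. Hence

$$\mathbb ED-\mathbb EU=-\delta+O(n^{-1}),$$

and (11) proves the first claim.

Since $\operatorname{Cov}(W,\log W)=2$, we have $\operatorname{Cov}(D_0,W)=2(n-1)-2n=-2$. Therefore

$$\operatorname{Var}D=4-4\delta+O(n^{-1}),\qquad \operatorname{Var}U=4-\tfrac43\delta+O(n^{-1}).$$

The squared means differ by $-3\delta+O(n^{-1})$, so

$$\mathbb ED^2-\mathbb EU^2=-\tfrac{17}3\,n^{-1/2}+O(n^{-1}).$$

This violates the second half of (3), which does not involve $c$. Theorem 1(b) gives the second claim. ∎

## 5 Conclusion and Future Work

The absolute, central and non-central EV-SNR distributions all follow from the deterministic expansion (4). Its quadratic term supplies the limit law and the non-centrality, and the parity of its remaining terms supplies the Bartlett expansion. The $F_{\mathrm V}$ approximation and its first-order accuracy hold under both the null hypothesis and local alternatives. Under local alternatives, the generally valid second-order statement is (11).

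Our constants depend on the dimension. Tracking that dependence in Lemma 2 would indicate how quickly $p_1$ may grow with $n$, which matters for the variable-selection uses of the EV framework.
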